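# A Sharp Accuracy Threshold for Learning-Augmented Exact Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy predictions of an optimal solution are known to lower the base of exponential-time algorithms for NP-hard subset problems. We ask when they make the running time polynomial, and determine the exact threshold for problems with local costs of bounded degree. Suppose that an induced path in the interaction graph can be continued in at most $b$ ways, and that the predictor errs independently on each element with probability $p$. If $2b\sqrt{p(1-p)}<1$, a linear program of polynomial size computes the exact optimum value of every instance with high probability. It also returns the optimal solution whenever that is unique. If $2b\sqrt{p(1-p)}>1$, no polynomial-time algorithm computes the optimum value unless $\mathsf{NP}=\mathsf{RP}$. For Minimum General Factor on graphs of maximum degree three, the transition occurs at accuracy $(2+\sqrt3)/4\approx 93.3\%$.

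## 1 Introduction

Vertex Cover, Max-Cut, Hitting Set and many other NP-hard problems ask for the best subset of a universe of $n$ elements. Suppose that a predictor tells us, for every element, whether it belongs to a fixed optimal solution, and that each answer is right with probability $\frac12+\varepsilon$. Belova, Dementiev and Sagunov (2026) showed that such a predictor speeds up exact algorithms. It lowers the base of exhaustive search, and of the monotone local search of Fomin et al. (2019), by $\Omega(\varepsilon^2)$.

Their bounds are exponential at every fixed accuracy. This leaves a basic question: *can a predictor of constant accuracy remove NP-hardness altogether, and how accurate must it be?*

**Learning-augmented algorithms.** Predictions were first studied for online problems (Lykouris and Vassilvitskii, 2018). For NP-hard problems, element-wise predictions have mainly been used to improve approximation ratios (Cohen-Addad et al., 2024; Ghoshal et al., 2025). We keep this kind of predictor and worst-case instances, but ask for the exact optimum in polynomial time.

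**The information-theoretic perspective.** A predictor of constant accuracy makes $\Theta(n)$ mistakes, so exponentially many sets are as close to the prediction as the true solution is. If an adversary placed the mistakes, a padding argument would preserve NP-hardness. What matters is therefore how random mistakes are spread over the instance. The complexity turns out to be decided by whether there are long paths on which the predictor is wrong half of the time.

**Setting.** We study the following problem.

> **Local Subset Selection**
>
> *Input:* Nonempty scopes $V_1,V_2,\ldots\subseteq[n]$, and for each scope a table $f_j\colon 2^{V_j}\to\mathbb Z\cup\{+\infty\}$.
>
> *Task:* Minimize $\operatorname{cost}(S)=\sum_j f_j(S\cap V_j)$ over $S\subseteq[n]$.

We assume that the minimum, denoted $\mathrm{OPT}$, is finite. The *interaction graph* $G$ joins two elements if they lie in a common scope. A nonempty set is *connected* if it induces a connected subgraph of $G$, and $N[X]$ denotes the closed neighbourhood of $X$.

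An instance is *$(D,b)$-local* if $G$ has maximum degree at most $D$ and $|N[v]\setminus N[u]|\le b$ for all adjacent $u,v$. Thus an induced path can be continued in at most $b$ ways. Throughout, $D,b\ge2$ are constants.

**Example 1.** Weighted Vertex Cover and Max-Cut on graphs of maximum degree $\Delta$ are $(\Delta,\Delta-1)$-local. For $d$-Hitting Set and Min-Ones $d$-SAT with at most $\Delta$ occurrences of each element, we can take $b=(\Delta-1)(d-1)$.

**Example 2.** In Minimum General Factor (see Cornuéjols, 1988), we are given an edge-weighted graph and a set of allowed degrees for each vertex. We seek a lightest edge set in which every vertex has an allowed degree. The universe is the edge set, and $G$ is the line graph. For maximum degree $\Delta$, the problem is $(2\Delta-2,\Delta-1)$-local.

Let $S^*$ be an arbitrary fixed optimal solution. A *prediction with error rate $p$* is the set $\widehat S=S^*\triangle E$, where each element belongs to $E$ independently with probability at most $p$. We take $0<p<\frac12$ and write

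$$\beta=2\sqrt{p(1-p)},\qquad p_b=\frac12\left(1-\sqrt{1-b^{-2}}\right).$$

Then $p<p_b$ if and only if $b\beta<1$.

**Our results and contributions.** Our main result is that $p_b$ is a sharp computational threshold.

For $p<p_b$, the optimum value of every $(D,b)$-local instance can be computed in polynomial time (Theorem 1). The algorithm also returns the solution if it is unique, as it is for generic weights. For example, accuracy $93.4\%$ suffices for weighted Max-Cut and Vertex Cover on cubic graphs.

For $p>p_b$, computing the optimum value remains hard unless $\mathsf{NP}=\mathsf{RP}$, already for Minimum General Factor with maximum degree $b+1$ (Theorem 2). So $p_b$ is the exact threshold both for this problem and for the class of local instances. For the problems of Example 1, we claim only the algorithm.

Two further results concern very accurate predictors. At error rate $(6D)^{-3}$, we can find an optimal solution even when there are ties (Theorem 3). Locality is essential: Feedback Vertex Set with maximum degree four, and Vertex Cover with unbounded degree, stay hard at every positive error rate (Theorem 4).

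**Related work.** The closest work is that of Belova et al. (2026). Their speedups need neither locality nor high accuracy, and pairwise independence is enough for them.

Attias et al. (2025) consider advice that reveals a random fraction of a satisfying assignment without errors. Their analysis of Unique $k$-SAT gives subexponential time once this fraction reaches $(k-2)/(k-1)$. They also prove hardness for small fractions under the Exponential Time Hypothesis. Exact polynomial-time algorithms are known for ordering and scheduling problems when the predictor compares all pairs of elements (Braverman and Mossel, 2008; Bampis et al., 2025, 2026). Each element then takes part in $n-1$ predictions, whereas we have one bit per element.

*Ideas from coding and detection.* The number $p_b$ is the best decoding threshold of cycle codes of $(b+1)$-regular graphs (Decreusefond and Zémor, 1997; Tillich and Zémor, 1997). Paths with half of their edges in error play the same role there. We show that this number governs the worst-case complexity of all local objectives.

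Counting connected sets with many errors is standard for sparse codes (Kovalev and Pryadko, 2013; Fawzi et al., 2018). Efficient decoding of all such codes at small constant noise appears in arXiv:2612.37329, and Theorem 3 is in a similar spirit. Our linear program is a restricted Sherali–Adams relaxation (Sherali and Adams, 1990). The reduction uses second moments over planted paths, as in Arias-Castro et al. (2008). It simulates the predictor without a witness, as one does in zero-knowledge proofs.

**Organization.** Section 2 gives the algorithm and Section 3 the matching hardness result. Section 4 treats very accurate predictors.

## 2 Prediction-Guided Linear Programming

In this section we prove the algorithmic half of the threshold.

**Theorem 1.** *Fix $D$, $b$ and $p<p_b$. There is a deterministic polynomial-time algorithm that, given a $(D,b)$-local instance and a prediction with error rate $p$, outputs $\mathrm{OPT}$ with probability at least $1-1/n$. If $S^*$ is the only optimal solution, it also outputs $S^*$ with this probability.*

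We use the prediction to rule out every candidate that differs from $S^*$ on a large connected set. The remaining candidates arise from $S^*$ by small changes that do not interact. None of these changes lowers the cost, and we show that the same holds for fractional candidates.

### 2.1 Skeletons

It is tempting to reject a candidate if it disagrees with $\widehat S$ on half of some large connected set. Near $p_b$, however, connected sets are so numerous that this test can reject $S^*$ itself. Paths have the right growth rate, but a connected set with no path longer than $O(\log n)$ can have polynomial size. We therefore use an intermediate family, starting from a standard count.

**Lemma 1.** *For $a\ge2$, the infinite rooted $a$-ary tree has at most $(ea)^t$ subtrees with $t$ nodes that contain the root. Hence $G$ has at most $n(eD)^t$ connected sets of size $t$.*

*Proof.* List the nodes of a subtree in breadth-first order, and record the children of each by $a$ bits. The resulting string has $t-1$ ones, and $\binom{at}{t-1}\le\binom{at}{t}\le(ea)^t$. A connected set is determined by a root and a spanning tree. ∎

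Since $b\beta<1$, we can fix a constant $m\ge2$ such that

$$emD^2(b\beta)^m\le\tfrac12 .$$

Put $r=\lceil2\log_2 n\rceil$ and $s=rm(1+D^{m+1})$. Note that $s=O(\log n)$.

A *skeleton* is a union of $r$ pairwise disjoint induced paths $P_1,\dots,P_r$, each with $m$ vertices, such that for every $i\ge2$ the first vertex of $P_i$ has a neighbour on an earlier path.

**Lemma 2.** *Every connected set $X$ with $|X|>s$ contains a skeleton.*

*Proof.* First let $C$ be any connected set with $|C|\ge D^m$, and let $v\in C$. Fewer than $D^m$ vertices lie within distance $m-2$ of $v$ in $G[C]$. So $G[C]$ has a shortest path with $m$ vertices starting at $v$, and this path is induced.

Applying this to $X$ gives $P_1$. Suppose that we have found fewer than $r$ paths, with union $R$. Every component of $G[X\setminus R]$ has a vertex adjacent to $R$, so there are at most $rmD$ components. As $|X\setminus R|>rmD^{m+1}$, one of them has more than $D^m$ vertices. We take the next path in that component, starting at a vertex adjacent to $R$. ∎

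Call the prediction *good* if $|E\cap T|<|T|/2$ for every skeleton $T$.

**Lemma 3.** *The prediction is good with probability at least $1-1/n$.*

*Proof.* We first count skeletons. For each $i\ge2$, choose an edge from the first vertex of $P_i$ to an earlier path, and call that path the parent of $P_i$. Given the parent, the edge is one of at most $mD$ possibilities, and it determines the first vertex of $P_i$. The attachments therefore form an $r$-node subtree of the $mD$-ary tree.

Given its first vertex, each path can be chosen in at most $Db^{m-2}$ ways. By Lemma 1, there are at most $n(emD^2b^m)^r$ skeletons.

Let $\tau=(1-p)/p>1$. For a fixed skeleton $T$, Markov's inequality applied to $\tau^{|E\cap T|}$ gives

$$\Pr\bigl[|E\cap T|\ge|T|/2\bigr]\le(1-p+p\tau)^{|T|}\tau^{-|T|/2}=\beta^{rm}.$$

The union bound is at most $n\bigl(emD^2(b\beta)^m\bigr)^r\le n2^{-r}\le1/n$. ∎

### 2.2 The Relaxation with Predictions

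Let $\mathcal R$ be the family of connected sets of size at most $(s+1)(D+1)$. Every scope is a clique of $G$, so it belongs to $\mathcal R$. For $R\in\mathcal R$, call $A\subseteq R$ *plausible* if

1. $f_j(A\cap V_j)<\infty$ for every scope $V_j\subseteq R$, and
2. $|(A\triangle\widehat S)\cap T|<|T|/2$ for every skeleton $T\subseteq R$.

The linear program chooses, for every $R\in\mathcal R$, a probability distribution $\mu_R$ on the plausible subsets of $R$. We set $\mu_R(A)=0$ for all other $A$. The distributions must be consistent:

$$\mu_R(A)=\mu_{R\cup\{v\}}(A)+\mu_{R\cup\{v\}}(A\cup\{v\})\tag{1}$$

whenever $A\subseteq R$, $v\notin R$, and both $R$ and $R\cup\{v\}$ are in $\mathcal R$. The objective is to minimize

$$\operatorname{val}(\mu)=\sum_j\mathbb E_{A\sim\mu_{V_j}}\bigl[f_j(A)\bigr].$$

*Proof of Theorem 1.* The algorithm computes an optimal $\mu$. It outputs $\operatorname{val}(\mu)$ and the set $\{v:\mu_{\{v\}}(\{v\})=1\}$.

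**Correctness and success probability.** By Lemma 3, we may assume that the prediction is good. Then the point masses at the sets $S^*\cap R$ are feasible, so the program has value at most $\mathrm{OPT}$.

For the reverse inequality, take any feasible $\mu$ and express it relative to $S^*$:

$$\nu_R(X)=\mu_R\bigl((S^*\cap R)\triangle X\bigr)\qquad(X\subseteq R).$$

Let $\mathcal C$ be the family of connected sets of size at most $s$. For $C\in\mathcal C$, define $\pi(C)=\nu_{N[C]}(C)\ge0$. One may read $\pi(C)$ as the probability that $C$ is a component of the difference from $S^*$.

**Claim 1.** *If $X$ is connected, $|X|\le s+1$ and $X\subseteq R\subseteq N[X]$, then*

$$\nu_R(X)=\sum_{C\in\mathcal C:\ C\cap R=X}\pi(C).$$

*Proof.* Every such $R$ belongs to $\mathcal R$. We use downward induction on $|R|$.

If $|X|=s+1$, the sum is empty. By Lemma 2, $X$ contains a skeleton $T$. On $T$, the set $(S^*\cap R)\triangle X$ disagrees with $\widehat S$ in $|T\setminus E|>|T|/2$ places. It is not plausible, so $\nu_R(X)=0$.

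If $|X|\le s$ and $R=N[X]$, then $X$ is the only connected set $C$ with $C\cap R=X$. The claim is then the definition of $\pi(X)$.

Otherwise, pick $v\in N[X]\setminus R$. By (1),

$$\nu_R(X)=\nu_{R\cup\{v\}}(X)+\nu_{R\cup\{v\}}(X\cup\{v\}).$$

The induction hypothesis applies to both terms. They account for the sets $C$ that avoid $v$ and those that contain $v$, respectively. ⌟

Since a scope $V_j$ is a clique, Claim 1 applies to $R=V_j$ and every nonempty $X\subseteq V_j$. Hence

$$\mathbb E_{A\sim\mu_{V_j}}[f_j(A)]-f_j(S^*\cap V_j)=\sum_{C:\,\pi(C)>0}\pi(C)\Bigl(f_j\bigl((S^*\triangle C)\cap V_j\bigr)-f_j(S^*\cap V_j)\Bigr).$$

All terms are finite by the first plausibility condition, because a scope that meets $C$ lies in $N[C]$. Summing over $j$ gives

$$\operatorname{val}(\mu)-\mathrm{OPT}=\sum_{C:\,\pi(C)>0}\pi(C)\bigl(\operatorname{cost}(S^*\triangle C)-\mathrm{OPT}\bigr)\ge0.\tag{2}$$

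Thus the value of the program is exactly $\mathrm{OPT}$.

If $S^*$ is the only optimum, every summand in (2) is positive. An optimal $\mu$ must then have $\pi\equiv0$. Claim 1 with $R=X=\{v\}$ shows that $\mu_{\{v\}}$ is the point mass at $S^*\cap\{v\}$, so the algorithm outputs $S^*$.

**Running time.** The sets in $\mathcal R$ have size $O(\log n)$. By Lemma 1, there are $n^{O(1)}$ of them, and each has $n^{O(1)}$ subsets. They can be listed by adding one neighbour at a time. The count in Lemma 3 likewise lists all skeletons in polynomial time. So the program can be written down and solved in polynomial time. ∎

The degree of the polynomial depends on $D$, $b$ and $p$, and our bound on it grows as $p$ approaches $p_b$. The proof uses only $O(\log n)$-wise independence of the errors.

## 3 Insufficient Prediction Quality

We now show that the constant $p_b$ cannot be improved.

**Theorem 2.** *Fix $b\ge2$ and a rational $p\in(p_b,\frac12)$. Consider Minimum General Factor on simple graphs of maximum degree $b+1$, with independent errors of probability exactly $p$. If a randomized polynomial-time algorithm outputs $\mathrm{OPT}$ with probability at least $2/3$ for every instance and every optimal $S^*$, then $\mathsf{NP}=\mathsf{RP}$.*

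The difficulty is that a reduction must supply a highly accurate prediction without knowing a solution. We build instances with many optimal solutions, so that a noisy copy of a random one has almost the same distribution as something we can sample.

The basic gadget is a network of parity constraints with many ports, one of which is active. When $b\beta>1$, many long paths near the active port have errors on exactly half of their edges. Flipping such a path does not change the probability of the error set. As a result, the prediction says little about which port is active.

We write $\|\cdot\|_1$ for the $\ell_1$ distance between measures on a finite set. Randomized maps do not increase it. For measures of total mass at most one, the distance between two products is at most the sum of the distances between their factors.

### 3.1 Parity Networks

Let $N$ and $K$ be even, with $2\le K\le N^{1/3}$. All asymptotic statements are for $N\to\infty$, with constants depending only on $b$ and $p$.

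Take $N$ *inner vertices* with $b+1$ half-edges each, and $K$ *ports* with one half-edge each. Pair all half-edges uniformly at random. Since there are $o(\sqrt N)$ vertices of degree one and none of degree two, the resulting graph is simple and connected with probability tending to $e^{-b/2-b^2/4}>0$ (Federico and van der Hofstad, 2017, Theorem 2.4). A *network* $H$ is this graph conditioned on being simple and connected.

Fix an inner vertex $z$, called the *sink*. For a vertex $v$, a *$v$-join* is an edge set whose set of odd-degree vertices is $\{v\}\triangle\{z\}$. Joins exist because $H$ is connected. Let $P$ be the law of a set that contains each edge independently with probability $p$.

For a port $i$, let $Y_i$ be the law of the pair

$$(H,\ X\triangle E),$$

where $H$ is a network and, given $H$, we independently draw a uniform $i$-join $X$ and $E\sim P$. This is what an algorithm sees when port $i$ is active. Put $\overline Y=\frac1K\sum_iY_i$.

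**Balanced paths.** Choose an even constant $k$ such that

$$q:=\binom{k}{k/2}\bigl(p(1-p)\bigr)^{k/2}>b^{-k}.$$

This is possible because $q\ge\beta^k/(k+1)$ and $b\beta>1$. It is our only use of the assumption $p>p_b$. Set

$$\rho=\frac{q^{-1/k}}{b}<1,\qquad h=\left\lfloor\frac{\ln N}{400\ln(1/p)}\right\rfloor .$$

Let $\ell>h$ be the least integer such that $k$ divides $\ell-h$ and $\rho^\ell\le1/N$. Then $\ell=O(\log N)$.

Let $\Gamma_i$ be the set of simple paths with $\ell$ edges that start at port $i$ and otherwise use inner vertices. A non-backtracking random walk from $i$ follows each of these paths with probability $w=b^{-(\ell-1)}$. In particular, $w|\Gamma_i|\le1$.

For $\gamma\in\Gamma_i$, skip the first $h$ edges and cut the rest into *blocks* of $k$ consecutive edges. An edge set $E$ is *balanced on $\gamma$* if it contains exactly $k/2$ edges of every block. Define

$$\varphi_\gamma(E)=q^{-(\ell-h)/k}\cdot\mathbf 1[E\text{ is balanced on }\gamma].$$

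Under $P$, this is a product of independent factors of mean one, one for each block.

Let $t(\gamma,\gamma')$ be the number of blocks of $\gamma'$ that contain an edge of $\gamma$. The factors of these blocks are at most $1/q$ each. The other factors of $\varphi_{\gamma'}$ are independent of $\varphi_\gamma$. Therefore

$$\mathbb E_P[\varphi_\gamma\varphi_{\gamma'}]\le q^{-t(\gamma,\gamma')}.\tag{3}$$

The next lemma shows that large overlaps are rare enough to pay for this factor.

**Lemma 4 (Two walks).** *For every port $i$, with sums over ordered pairs $\gamma,\gamma'\in\Gamma_i$,*

$$\mathbb E_H\bigl[1-w|\Gamma_i|\bigr]=O(\ell N^{-2/3}),\tag{4}$$

$$\mathbb E_H\sum_{t(\gamma,\gamma')>0}w^2q^{-t(\gamma,\gamma')}=O(\rho^h+\ell^2/N),\tag{5}$$

$$\mathbb E_H\sum_{\operatorname{end}(\gamma)=\operatorname{end}(\gamma')}w^2q^{-t(\gamma,\gamma')}=O(\ell^2/N).\tag{6}$$

*Proof.* All three quantities are nonnegative, and we condition on an event of constant probability. So it suffices to prove the bounds for the unconditioned pairing.

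Run two independent non-backtracking walks from $i$, one after the other. Reveal the partner of a half-edge only when a walk uses it. At all times, at least $N$ partners are available. A walk fails, and stops, if it reaches a port or revisits one of its own vertices.

Each step of the first walk fails with probability at most $(K+(b+1)\ell)/N$. This proves (4).

Now condition on the first walk being $\gamma\in\Gamma_i$. A *return* is a step of the second walk that uses an edge outside $\gamma$ and ends at a vertex of $\gamma$. Until the walk fails, each of its edges outside $\gamma$ is newly revealed. So, given the past, a step is a return with probability at most $\eta=(b+1)\ell/N$.

Suppose that the second walk is $\gamma'\in\Gamma_i$ and has $d$ returns. It begins with a run of $j_0\ge1$ edges of $\gamma$. Its $a$-th return is followed by a run of $j_a\ge0$ edges of $\gamma$. These runs contain all common edges of $\gamma$ and $\gamma'$.

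The initial run has probability at most $b^{1-j_0}$. After a return, the walk can follow $\gamma$ in at most two directions, so the next run has conditional probability at most $2b^{-j_a}$. Thus given return times and run lengths occur with probability at most

$$b^{1-j_0}\prod_{a=1}^d2\eta\, b^{-j_a}.$$

A run of length $j$ meets at most $j/k+2$ blocks of $\gamma'$, so

$$q^{-t(\gamma,\gamma')}\le\prod_{a=0}^dq^{-2}(\rho b)^{j_a}.$$

There are at most $\ell^d$ choices of return times. Summing over them and over $j_1,\dots,j_d$, the walks with given $j_0$ and $d$ contribute at most

$$bq^{-2}\rho^{j_0}\theta^d,\qquad\text{where }\theta=\frac{2\eta\ell}{q^2(1-\rho)}=O(\ell^2/N).$$

All walks with $d\ge1$ therefore contribute $O(\ell^2/N)$ to either sum.

It remains to consider $d=0$. In (5), the condition $t(\gamma,\gamma')>0$ forces $j_0>h$, which contributes $O(\rho^h)$. In (6), the last step ends on $\gamma$ and is not a return. It must belong to the initial run, so $j_0=\ell$, which contributes $O(\rho^\ell)=O(1/N)$. ∎

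We can now express each $Y_i$ through a density of small norm.

**Lemma 5.** *There is a constant $\delta>0$ such that the following holds for large $N$. There are a finite probability space $(\Omega,\omega)$, a randomized map $\Psi$ defined on $\Omega$, and nonnegative functions $g_1,\dots,g_K$ on $\Omega$, each of mean at most one, such that:*

1. *$\|\Psi(g_i\omega)-Y_i\|_1=O(N^{-\delta})$, where $\Psi(g_i\omega)$ is the image of the measure with density $g_i$;*
2. *$\langle g_i,g_i\rangle\le N^{1/100}$, where $\langle f,g\rangle=\mathbb E_\omega[fg]$;*
3. *$\langle g_i,g_j\rangle$ depends only on whether $i=j$.*

*Proof.* Let $\omega$ be the law of a triple $(H,E',v)$, where $H$ is a network, $E'\sim P$, and $v$ is an independent uniform inner vertex. The map $\Psi$ draws a uniform $v$-join $X'$ and outputs $(H,X'\triangle E')$.

Give each triple $(H,\gamma,E)$ with $\gamma\in\Gamma_i$ the mass

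$$\sigma_i(H,\gamma,E)=\Pr[H]\cdot w\cdot P(E)\,\varphi_\gamma(E).$$

The total mass is at most one. Let $g_i\omega$ be the image of $\sigma_i$ under

$$(H,\gamma,E)\mapsto\bigl(H,\ E\triangle\gamma,\ \operatorname{end}(\gamma)\bigr).$$

*First property.* The $(H,E)$-marginal of $\sigma_i$ has density $F_i=w\sum_{\gamma\in\Gamma_i}\varphi_\gamma$ with respect to the true law of $(H,E)$. Given $H$, the mean of $F_i$ is $w|\Gamma_i|$. By (3), its variance is at most the sum in (5). Hence, by (4), (5) and Cauchy–Schwarz,

$$\mathbb E|F_i-1|=O\Bigl(\ell N^{-2/3}+\sqrt{\rho^h+\ell^2/N}\Bigr)=O(N^{-\delta})$$

for some constant $\delta>0$.

If $X'$ is a uniform $\operatorname{end}(\gamma)$-join, then $X=X'\triangle\gamma$ is a uniform $i$-join. Moreover, $X'\triangle(E\triangle\gamma)=X\triangle E$. So $\Psi(g_i\omega)$ is generated exactly as $Y_i$ is, except that the law of $(H,E)$ is multiplied by $F_i$. The two measures are at distance at most $\mathbb E|F_i-1|$.

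*Second property.* Flipping $\gamma$ preserves being balanced on $\gamma$. It changes the size of a balanced set by at most $h$, and hence its probability by a factor of at most $p^{-h}$. Therefore

$$g_i(H,E',v)\le Np^{-h}\sum_{\gamma\in\Gamma_i:\ \operatorname{end}(\gamma)=v}w\,\varphi_\gamma(E').$$

We square this and average, recalling that each $v$ has probability $1/N$. By (3) and (6),

$$\langle g_i,g_i\rangle\le Np^{-2h}\cdot O(\ell^2/N)=O(\ell^2N^{1/200})\le N^{1/100}.$$

*Third property.* A permutation of the ports preserves $\omega$ and permutes the functions $g_i$ accordingly. ∎

Each network thus reveals little about its active port. The next lemma draws the conclusion we need: one cannot tell whether several networks chose their ports together or independently.

**Lemma 6 (Hiding).** *Let $N=M^6$. Consider $c\le3$ independent networks, each with $N$ inner vertices and between $M$ and $M^2$ ports. In each, label $M$ of the ports by $1,\dots,M$. Using superscripts for the networks,*

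$$\Bigl\|\frac1M\sum_{a=1}^M\bigotimes_{j=1}^cY^{(j)}_a-\bigotimes_{j=1}^c\overline Y^{(j)}\Bigr\|_1=O(N^{-\delta}+N^{-1/15}).$$

*Proof.* Apply Lemma 5 to each network. In network $j$, let $\kappa_j\ge0$ be the inner product of two different functions $g^{(j)}_i$, and let $\bar g^{(j)}$ be the average over all ports. By the third property and Cauchy–Schwarz, every port $a$ satisfies

$$\langle g_a^{(j)},\bar g^{(j)}\rangle=\langle\bar g^{(j)},\bar g^{(j)}\rangle\ge\kappa_j .$$

On the product space, put $A=\frac1M\sum_a\bigotimes_jg_a^{(j)}$ and $B=\bigotimes_j\bar g^{(j)}$. Then

$$\langle A,B\rangle=\langle B,B\rangle\ge\prod_j\kappa_j,\qquad\langle A,A\rangle\le\prod_j\kappa_j+\frac{N^{3/100}}M .$$

It follows that $\langle A-B,A-B\rangle\le N^{3/100-1/6}$, and so $\mathbb E|A-B|\le N^{-1/15}$. Applying $\Psi$ in every factor and using the first property proves the lemma. ∎

### 3.2 The Reduction

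*Proof of Theorem 2.* We reduce from the NP-complete problem Exact Cover by 3-Sets. Its input is a family of triples in $[u]$. Let $\alpha$ be the largest number of pairwise disjoint triples. The question is whether $\alpha=u/3$.

Let $\mathcal F$ consist of the given triples and all singletons. Take an even $M\ge|\mathcal F|$, to be fixed below, and let $N=M^6$.

For every $x\in[u]$, draw an independent network $H_x$ with $N$ inner vertices. Its ports are the pairs $(T,a)$ with $x\in T\in\mathcal F$ and $a\in[M]$. For each pair $(T,a)$, merge the ports with this name into one *selector* vertex of degree $|T|$. The resulting graph is simple and has maximum degree $b+1$.

A selector for $T$ is allowed degree $0$ or $|T|$. Sinks must have odd degree, and all other inner vertices must have even degree. One edge at each selector has weight $3u-1$ if $T$ is a triple, and weight $u$ if $T$ is a singleton. All other edges have weight zero.

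**The optimum.** Each $H_x$ has an even number of odd-degree vertices in any edge set. Since its sink is one of them, a feasible solution uses an odd number of its ports. So the used selectors cover every element an odd number of times.

Let $L\ge u$ be the total size of their sets. The weight of the solution is $uL$ minus the number of used selectors for triples. If $L>u$, then $L\ge u+2$, and the weight is at least $(u-\frac13)(u+2)>u^2$. If $L=u$, the sets partition $[u]$.

Conversely, every partition $\mathcal P\subseteq\mathcal F$ of $[u]$ gives feasible solutions. Choose $a_T\in[M]$ for each $T\in\mathcal P$, and choose a $(T,a_T)$-join in $H_x$ for each $x\in T$. Hence, for every outcome of the networks,

$$\mathrm{OPT}=u^2-\alpha .$$

**Simulating the predictor.** Fix a partition $\mathcal P$ with $\alpha$ triples. Choose the indices $a_T$ and the joins independently and uniformly. This gives a random optimal solution $S^*$. The joint law of the instance and a prediction of $S^*$ is

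$$\bigotimes_{T\in\mathcal P}\Bigl(\frac1M\sum_{a=1}^M\ \bigotimes_{x\in T}Y^{(x)}_{(T,a)}\Bigr).\tag{7}$$

On inputs from this law, the assumed algorithm outputs $u^2-\alpha$ with probability at least $2/3$.

By Lemma 6, the law (7) is within distance $O\bigl(u(N^{-\delta}+N^{-1/15})\bigr)$ of

$$\bigotimes_{x\in[u]}\overline Y^{(x)}.\tag{8}$$

Taking $M$ to be a sufficiently large polynomial in $|\mathcal F|$ makes this distance at most $1/10$. The probability of any event then differs by at most $1/20$ between the two laws.

The law (8) does not depend on $\mathcal P$, and we can sample it in polynomial time up to negligible error. For each $x$, draw $H_x$ by rejection, pick a uniform port, draw a uniform join by linear algebra over $\mathbb F_2$, and add noise.

On this sample, the algorithm outputs $u^2-\alpha$ with probability above $3/5$. Thus $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. ∎

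## 4 Very High Prediction Quality

When there are several optimal solutions, the program of Section 2 has the correct value but may be fractional. The usual self-reduction does not apply directly, since fixing an element can exclude the solution that the predictor describes. In this section we handle ties at a smaller constant error rate. We then show that, without locality, no constant accuracy suffices in general.

### 4.1 Finding a Solution in the Presence of Ties

**Theorem 3.** *Fix $D$. There is a deterministic polynomial-time algorithm that, given an instance whose interaction graph has maximum degree at most $D$ and a prediction with error rate $p\le(6D)^{-3}$, finds an optimal solution with probability at least $1-1/n$.*

The idea is to penalize disagreement with $\widehat S$ and to remove the penalty slowly, one element at a time. We keep a global minimizer throughout, and show that it never has to move far.

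*Proof.* Let $W$ be the sum, over all tables, of the largest absolute value of a finite entry. Replace every infinite entry by $2W+1$. This preserves the optimal solutions. For positive penalties $\lambda_v$, let

$$F_\lambda(S)=\operatorname{cost}(S)+\sum_{v\in S\triangle\widehat S}\lambda_v .$$

Put $s'=\lceil11\ln(10n^2)\rceil$. The algorithm is as follows.

1. Set $Z=\widehat S$. Set every $\lambda_v$ to a common integer $\Lambda$ that exceeds the difference between any two costs.
2. Go through the elements $v$ cyclically. Multiply $\lambda_v$ by $1-\frac1{2n}$. Then replace $Z$ by a set $Z\triangle T$ that minimizes $F_\lambda$, where $T$ is empty or connected of size at most $s'$.
3. Once all penalties are below $1/n$, output $Z$.

**Correctness and success probability.** By Lemma 1, the probability that some connected set of size $t>s'$ contains at least $t/3$ errors is at most

$$\sum_{t>s'}n(eD)^t2^tp^{t/3}\le n\sum_{t>s'}(e/3)^t\le1/n .$$

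Assume that there is no such set. We show that $Z$ always minimizes $F_\lambda$ over all sets, as it does initially. We will use that flipping two disjoint, nonadjacent sets changes $F_\lambda$ by the sum of the separate changes.

Let $Z$ be any minimizer at any stage, and let $X$ be a component of $Z\triangle S^*$. Then

$$0\ge F_\lambda(Z)-F_\lambda(Z\triangle X)=F_\lambda(S^*\triangle X)-F_\lambda(S^*)\ge\sum_{v\in X\setminus E}\lambda_v-\sum_{v\in X\cap E}\lambda_v,$$

where the last step uses the optimality of $S^*$. The ratio of any two penalties is at least $1-\frac1{2n}$. Since set sizes are integers at most $n$, this gives

$$|X\setminus E|\le|X\cap E|.\tag{9}$$

Now let $Z$ be a minimizer just before $\lambda_v$ changes. Among the minimizers after the change, choose $Z'$ closest to $Z$, and put $T=Z\triangle Z'$.

Suppose that a component of $T$ avoids $v$. Flipping it in $Z$ has the same effect before and after the change, so it cannot lower the objective. Undoing it in $Z'$ would then give a closer minimizer. Hence $T$ is empty or connected.

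In the latter case, let $U$ be the component of $(Z\triangle S^*)\cup(Z'\triangle S^*)$ that contains $T$. Sum (9) over the components of both differences that lie in $U$. This gives $|U\setminus E|\le2|U\cap E|$. By our assumption, $|T|\le|U|\le s'$, so step 2 finds a global minimizer.

At the end, the total penalty is below one. Costs are integers, so $Z$ is optimal.

**Running time.** There are $O(n^2\log(n\Lambda))$ updates. By Lemma 1, each examines $n^{O(1)}$ sets. ∎

### 4.2 Problems That Stay Hard

**Theorem 4.** *Fix a rational $p\in(0,\frac12)$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm, given a prediction with error rate $p$, finds an optimal solution with probability at least $2/3$ for Vertex Cover on general graphs. The same holds for Feedback Vertex Set on graphs of maximum degree four.*

*Proof.* Take $M$ independent bits, each equal to one with probability $p$, and flip one of them chosen uniformly. The likelihood ratio with respect to the unflipped bits is an average of $M$ independent variables. Each has mean one and variance $(1-2p)^2/(p(1-p))\le1/p$. So the two laws are at distance at most $(pM)^{-1/2}$.

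For $M=\lceil100u^2/p\rceil$, we can therefore hide one flip in each of up to $u$ groups of $M$ bits, at total distance at most $1/10$.

*Vertex Cover.* Given a graph on $u$ vertices, replace each vertex by a clique of $M$ copies, and join the cliques of adjacent vertices completely. Fix a maximum independent set of the original graph. Omitting one random copy of each of its vertices gives a minimum vertex cover of the new graph.

A noisy copy of this cover is within distance $1/10$ of a noisy copy of the whole vertex set. Running the algorithm on the latter yields a maximum independent set with probability above $3/5$.

*Feedback Vertex Set.* Take an instance of Exact Cover by 3-Sets with $t$ triples that together cover $[u]$, where $3$ divides $u$. Add a new element $0$ to every triple, and create $M$ selector vertices for each triple. For every $x\in\{0,\dots,u\}$, create a path $P_x$ with one vertex for each selector whose triple contains $x$, and join that vertex to the selector.

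The graph is connected. Selectors have degree four, and all other vertices have degree at most three. Its cycle rank, the number of edges minus vertices plus components, is $3Mt-u$.

Deleting a selector lowers the rank by at most three, and deleting any other vertex lowers it by at most two. So a feedback vertex set has at least $Mt-u/3$ vertices. If equality holds, it consists of all but $u/3$ selectors. The remaining selectors cannot share an element $x\in[u]$, since they would form a cycle with $P_0$ and $P_x$. They therefore give an exact cover.

Conversely, given an exact cover, keep one random selector for each of its triples and delete all other selectors. What remains is a tree, so this is a minimum feedback vertex set. A noisy copy of it is within distance $1/10$ of a noisy copy of the set of all selectors. We run the algorithm on the latter and check its output. This decides Exact Cover by 3-Sets with one-sided error. ∎

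## 5 Conclusion

For subset problems with local costs, one noisy bit per element can replace NP-hardness by polynomial time. For the optimum value, the change happens exactly at $2b\sqrt{p(1-p)}=1$. Below this point, the prediction makes a local linear program exact. Above it, there are hard instances whose predictions can be simulated without knowing a solution.

Several questions remain open. When there are ties, we find a solution only at error rate $(6D)^{-3}$, although we compute its value up to $p_b$. We do not settle the endpoint $p=p_b$, nor the individual thresholds of Max-Cut and Vertex Cover, which may be larger. It would also be interesting to know whether some constant accuracy makes 3-SAT tractable with no bound on the number of occurrences.
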